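# Inverting random functions: a short proof of the explicit bound for parametric MLE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Steel and Székely bounded the number of independent trials that maximum likelihood estimation (MLE) needs to recover an element of a finite set in the presence of nuisance parameters. Their theorem assumes finitely many outcomes, and a positive lower bound on the variational distance from the true distribution to the distributions of all other elements. We give a short, self-contained proof with the same hypotheses and constants. It uses the Cauchy–Schwarz inequality and one union bound, and needs neither relative entropy nor a tail bound for empirical frequencies.

## 1 Review of parametric random functions

This paper gives a simpler proof of the main result of Steel and Székely [8, Theorem 4]. We keep their notation, and begin with the definitions that are needed. All logarithms are natural.

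Let $A$ and $U$ be finite sets. Each $a\in A$ carries a nonempty set $\Theta(a)$ of parameters, on which no structure is assumed. Put $B=\{(a,\theta): a\in A,\ \theta\in\Theta(a)\}$. A *parametric random function* $\Xi:B\to U$ consists of one $U$-valued random variable $\xi_{(a,\theta)}$ for each $(a,\theta)\in B$. We write $p_{(a,\theta)}$ for its distribution. In phylogeny reconstruction, $a$ is a tree, $\theta$ lists the transition probabilities on its edges, and $U$ is the set of site patterns.

For a distribution $p$ on $U$ and a sequence $\mathbf u=(u_1,\dots,u_k)\in U^k$, write $p^{(k)}(\mathbf u)=p(u_1)\cdots p(u_k)$. When $k$ independent trials produce $\mathbf u$, MLE returns an element $a'\in A$ such that

$$\forall (b,\omega)\in B\ \ \exists\,\theta'\in\Theta(a'):\qquad p^{(k)}_{(a',\theta')}(\mathbf u)\ \ge\ p^{(k)}_{(b,\omega)}(\mathbf u). \tag{1}$$

The rule for breaking ties will not matter. Let $[R^{(k)}]'_{(a,\theta)}$ be the probability that MLE returns $a$ when the trials come from $(a,\theta)$. We use only one consequence of (1): if $\mathbf u$ is strictly more probable under $(a,\theta)$ than under every $(b,\theta')$ with $b\ne a$, then $a$ is the unique element satisfying (1).

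The difficulty in bounding $[R^{(k)}]'_{(a,\theta)}$ is that the true distribution must beat infinitely many competitors at once. Steel and Székely [8] meet it by controlling all the empirical frequencies with a large deviation inequality. They then separate off the competitors that give some outcome a very small probability. For the others, they compare the log-likelihood ratio with a Kullback–Leibler distance and apply Pinsker's inequality.

Their later argument [9, Theorem 3.3] removes the case distinction, but still passes through the empirical distribution and Pinsker's inequality. Its sample size is proportional to $1/\epsilon$ for error probability $\epsilon$, so it does not imply the theorem of [8], where the dependence is logarithmic. A short proof of consistency in the phylogenetic setting was given by Truszkowski and Goldman [10].

Our purpose is to show that the empirical frequencies need not be estimated at all. A competitor that beats the true distribution on one sequence beats it on every rearrangement of that sequence. Hence, for fixed $U$, a list of polynomially many competitors (in $k$) accounts for every error, and a union bound applies.

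The ingredients are classical. The estimate for a single competitor is the Bhattacharyya bound [7], and its use for MLE over a finite family is standard; see [3] and [8, Theorem 2]. Grouping sequences with their rearrangements is the method of types [4, 5], which Hoeffding [6] applied to likelihood ratio tests. The closest earlier argument known to us is that of Acharya, Das, Orlitsky and Suresh [1, Theorem 3]. They compare MLE with an auxiliary estimator, losing a factor equal to the number of values of a sufficient statistic. We lose the same kind of factor, but need no auxiliary estimator. Our contribution is the observation that these ingredients alone give the full theorem of [8].

Sections 2 and 3 prove the two classical inequalities that we use, and Section 4 proves the theorem. No cited result enters the proof.

## 2 Distance and affinity of two distributions

The *variational distance* and the *Hellinger affinity* of distributions $p$ and $q$ on $U$ are

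$$d(p,q)=\sum_{u\in U}|p(u)-q(u)|,\qquad \rho(p,q)=\sum_{u\in U}\sqrt{p(u)q(u)}.$$

Clearly $d(p,q)\le2$. Abbreviate $\rho=\rho(p,q)$. We have $\sum_u\big(\sqrt{p(u)}\pm\sqrt{q(u)}\big)^2=2\pm2\rho$, and in particular $\rho\le1$. Since $|p-q|=|\sqrt p-\sqrt q|\,(\sqrt p+\sqrt q)$, the Cauchy–Schwarz inequality gives $d(p,q)^2\le(2-2\rho)(2+2\rho)\le8(1-\rho)$. That is,

$$\rho(p,q)\le 1-\frac{d(p,q)^2}{8}. \tag{2}$$

## 3 Maximum likelihood estimation with finitely many competitors

**Theorem 1** *Let $0<d_0\le2$, and let $p,q_1,\dots,q_M$ be distributions on a finite set $U$ with $d(p,q_j)\ge d_0$ for all $j$. If $\mathbf X$ is a sequence of $k$ independent trials from $p$, then*

$$\mathbb P\Big[q_j^{(k)}(\mathbf X)\ge p^{(k)}(\mathbf X)\text{ for some }j\Big]\le M\Big(1-\frac{d_0^2}{8}\Big)^k.$$

**Proof.** For any distribution $q$ on $U$,

$$\sum_{\mathbf u:\ q^{(k)}(\mathbf u)\ge p^{(k)}(\mathbf u)}p^{(k)}(\mathbf u)\ \le\ \sum_{\mathbf u\in U^k}\sqrt{p^{(k)}(\mathbf u)\,q^{(k)}(\mathbf u)}\ =\ \rho(p,q)^k.$$

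Apply (2) and sum over $q=q_1,\dots,q_M$. ∎

## 4 Maximum likelihood estimation for parametric random functions

Assertions (5) and (6) below make up Theorem 4 of [8]. We derive both from inequality (4).

**Theorem 2** *Let $\Xi:B\to U$ be a parametric random function, with $A$ and $U$ finite. Fix $(a,\theta)\in B$ and write $p=p_{(a,\theta)}$. Suppose that for some $d_0>0$,*

$$d\big(p,\,p_{(b,\theta')}\big)\ge d_0\qquad\text{for all }b\ne a\text{ and all }\theta'\in\Theta(b). \tag{3}$$

*Let $U^+=\{u\in U:p(u)>0\}$ and $m=\min_{u\in U^+}p(u)$. Then for every $k\ge1$,*

$$1-[R^{(k)}]'_{(a,\theta)}\le (k+1)^{|U^+|-1}\,e^{-kd_0^2/8}. \tag{4}$$

*In particular,*

$$\lim_{k\to\infty}[R^{(k)}]'_{(a,\theta)}=1. \tag{5}$$

*Moreover, for every $\epsilon>0$,*

$$k>f(m,d_0)\log\Big(\frac{2|U^+|}{\epsilon}\Big)\quad\text{implies}\quad[R^{(k)}]'_{(a,\theta)}\ge1-\epsilon, \tag{6}$$

*where*

$$f(m,d_0)=\max\left\{\frac{16}{m},\ \frac{17(\log m)^2\,(1+\frac2m)^2}{d_0^4}\right\}.$$

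**Proof.** If $|A|=1$ then MLE cannot err, so assume $|A|\ge2$. Then (3) forces $d_0\le2$. Put $n=|U^+|-1$.

Call the distributions $p_{(b,\theta')}$ with $b\ne a$ *competitors*. Call a sequence $\mathbf u\in(U^+)^k$ *bad* if $q^{(k)}(\mathbf u)\ge p^{(k)}(\mathbf u)$ for some competitor $q$, and call such a $q$ a *witness* for $\mathbf u$. The observed sequence lies in $(U^+)^k$ with probability 1, and if it is not bad then MLE returns $a$.

Partition $(U^+)^k$ into *types*, two sequences having the same type when one is a rearrangement of the other. A type is determined by how often each of $n$ fixed elements of $U^+$ occurs, so the number $N$ of types is at most $(k+1)^n$.

Rearranging $\mathbf u$ changes neither $p^{(k)}(\mathbf u)$ nor $q^{(k)}(\mathbf u)$. Thus a witness for one sequence is a witness for its whole type. Choose one witness for each type that contains a bad sequence. This gives a fixed list of at most $N$ competitors, which contains a witness for every bad sequence. By Theorem 1,

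$$1-[R^{(k)}]'_{(a,\theta)}\le N\Big(1-\frac{d_0^2}{8}\Big)^k\le(k+1)^n e^{-kd_0^2/8}. \tag{7}$$

This proves (4) and (5).

It remains to check the constants in (6). If $n=0$, then $p$ is a point mass from which every competitor differs, so no sequence is bad. We may therefore assume $n\ge1$, and also $\epsilon<1$. Then $L=\log(2|U^+|/\epsilon)>\log4>1$. Since $m|U^+|\le1$, the inequality $y\log y\ge y-1$ gives $\frac1m\log\frac1m\ge\frac1m-1\ge n$. So the second term of $f$ is at least $64n^2/d_0^4$, while the first is at least $16$. Hence $k>f(m,d_0)L$ implies

$$\frac{kd_0^2}{8}\ge n\sqrt{kL}\qquad\text{and}\qquad\sqrt k\ge4\sqrt L\ge\sqrt L+1.$$

Also $\log(k+1)\le\sqrt k$, because $\log(1+y^2)$ vanishes at $0$ and has derivative at most 1. Substituting in (7),

$$1-[R^{(k)}]'_{(a,\theta)}\le e^{-n\sqrt k\,(\sqrt L-1)}\le e^{-(L-1)}=\frac{e\,\epsilon}{2|U^+|}<\epsilon.\qquad∎$$

**Remarks.**

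1. Inequality (7) also gives a sample size that does not involve $m$. Keep the hypotheses of Theorem 2, with $|A|\ge2$, and put $t=1-d_0^2/16$. Types correspond to vectors of $n$ nonnegative integers with sum at most $k$, so
$$Nt^k\le\sum_{j_1,\dots,j_n\ge0}t^{\,j_1+\dots+j_n}=\Big(\frac{16}{d_0^2}\Big)^n.$$
As $1-d_0^2/8\le t^2$, the error probability is at most $(16/d_0^2)^n e^{-kd_0^2/16}$. It is therefore at most $\epsilon$ once
$$k\ge\frac{16}{d_0^2}\left((|U^+|-1)\log\frac{16}{d_0^2}+\log\frac1\epsilon\right). \tag{8}$$
Up to a logarithm, this lowers the power of $1/d_0$ in [8, 9] from 4 to 2. The possibility of lowering it was raised after Theorem 3.3 of [9].

2. We claim no priority for the rates in (4) and (8), since the argument of [9] also reaches them when combined with known tail bounds. Let $\hat p$ be the empirical distribution of the sample, and $d_{KL}$ the Kullback–Leibler distance. A witness $q$ satisfies $d_{KL}(\hat p,q)\le d_{KL}(\hat p,p)$. Pinsker's inequality $d_{KL}\ge d^2/2$ and the triangle inequality then give $d_{KL}(\hat p,p)\ge d_0^2/8$. The standard estimate $\mathbb P[d_{KL}(\hat p,p)\ge\tau]\le Ne^{-k\tau}$ (see [4]) now yields (4). Agrawal's inequality $\mathbb E\exp\big(\frac k2d_{KL}(\hat p,p)\big)\le2^n$ [2, Theorem I.3] yields the bound $2^ne^{-kd_0^2/16}$, which replaces $\log(16/d_0^2)$ in (8) by $\log 2$.

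   That route to (4) uses the same count of types and a union bound. In addition it needs Pinsker's inequality and the entropy estimate for the probability of a type. Here these are replaced by (2) and the one-line proof of Theorem 1.

3. In the preprint version of [8], the large deviation step requires $k>\frac{4}{m\eta^2}\log(2|U^+|/\epsilon)$, for a tolerance $\eta\le\frac12$ defined there. When $\eta<\frac12$, the second term of $f$ equals $4/\eta^2$. As written, that step therefore needs an additional factor $1/m$ in this term. The proof above shows that the theorem holds as stated, without that factor.

4. MLE is sometimes defined by maximizing $\sup_{\theta'\in\Theta(b)}p^{(k)}_{(b,\theta')}(\mathbf u)$ over $b$, in place of (1). Theorem 2 holds for this version too. In the proof, replace the set of competitors by its closure in the simplex of distributions on $U$. The separation (3) persists, and by compactness the supremum over competitors is attained, so MLE again returns $a$ on every sequence in $(U^+)^k$ that is not bad.
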